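\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exmp}[thm]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\1}{\mathbf{1}}

\begin{document}

\title{Impulse control with random jumps and no minimal cost: when the first-entrance strategy is optimal for every bounded profit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

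We study a firm that controls its technology and its value by impulses, following the model of R.~Amami \cite{Am}. The state is a pair $(i,x)$. The technology $i$ belongs to a finite set, and $x$ is the logarithm of the value of the firm, or more generally a vector of $\R^d$. Between interventions $x$ follows a diffusion with Lipschitz coefficients. At the $n$-th intervention time $\tau_n$, the firm pays $\kappa_n\geq0$ and selects the law from which its new state is drawn. A strategy $\alpha$ with state process $X^\alpha$ earns
\begin{equation}\label{gain}
K_f(\alpha)=\E\Big[\int_0^\infty e^{-\beta t}f(X^\alpha_t)\,dt-\sum_{n\geq1}e^{-\beta\tau_n}\kappa_n\Big],
\end{equation}
where $f$ is the profit and $\beta>0$. The times $\tau_n$ must not accumulate.

The natural candidate for optimality waits until the state enters the set where an immediate impulse loses nothing, and then uses a best jump law. The main theorem of \cite{Am} asserts that a strategy of this kind does not accumulate and is optimal. It is stated for $d=1$ and bounded continuous data, without a positive lower bound on the cost. Some condition on the cost is nevertheless needed (Example~\ref{counter}).

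Our main result, Theorem~\ref{main}, identifies this condition. We assume that the impulses of bounded cost issued from a compact set of states form a compact set (Hypothesis~1). Then the first-entrance strategy is admissible and optimal, for every bounded upper semicontinuous profit and every choice of best jump laws, \emph{if and only if}
\begin{itemize}
\item there is no compact set from each point of which some impulse of zero cost leads back into the set, and
\item there is a $\beta$-superharmonic function $\phi\geq0$, tending to infinity, whose mean increase under any impulse is at most the cost of that impulse.
\end{itemize}
These two conditions are also equivalent to uniqueness in the Bellman equation. Suppose moreover that the jump laws of zero cost are atomless and, if $d\geq2$, that their supports have interior points (Hypothesis~2). Then the conditions are necessary in a stronger sense: if one of them fails, there are a smooth bounded profit and an initial state for which \emph{no} admissible strategy is optimal.

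For the Gaussian jumps of \cite{Am} and bounded coefficients, the criterion becomes explicit. If the jumps are centred, any bounded continuous cost that is not identically zero suffices, even one with compact support. If a nonzero mean is available and the cost is of order $|x|^{-p}$, optimal strategies exist for all smooth bounded profits exactly when $p\leq1$.

\medskip
The theory of impulse control goes back to A.~Bensoussan and J.-L.~Lions \cite{BL}. The existence theorems of M.~Robin \cite{Ro}, of J.-P.~Lepeltier and B.~Marchal \cite{LM}, and of B.~Djehiche, S.~Hamad\`ene and I.~Hdhiri \cite{DHH} exclude accumulation by a positive lower bound on the cost. An execution delay has the same effect, as in \cite{HH}. In optimal switching one uses the condition that no loop of switches is free \cite{HM}.

S.~Christensen \cite{Ch} treats general Markov processes. His existence theorem takes the admissibility of the candidate strategy as a hypothesis. A.~Piunovskiy, A.~Plakhov, D.~Torres and Y.~Zhang \cite{PPTZ} allow arbitrary nonnegative costs for deterministic flows, but their optimal strategies may accumulate. Impulses with random outcomes are studied by R.~Korn \cite{Ko} and by K.~Helmes, R.~Stockbridge and C.~Zhu \cite{HSZ}. We know of no earlier necessary and sufficient condition of the above kind.

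\medskip
Several ideas come from other fields. The requirement that accumulation have infinite cost parallels the stochastic shortest path condition of D.~Bertsekas and J.~Tsitsiklis \cite{BT}. Our free sets are related to the end components of finite decision processes \cite{dA}, and we find them with empirical occupation measures, as in V.~Borkar \cite{Bo}. The function $\phi$ is modelled on the non-explosion test of R.~Khasminskii \cite{Kh}, which has a converse for Markov chains \cite{Sp}. To pass from the existence of maximizers to an estimate at infinity we use the inequality of S.~Simons \cite{Si}. Arguments of this type are known for risk measures \cite{JST,COR}.

\medskip
Section~2 describes the model. Section~3 reduces optimality to non-accumulation. Section~4 proves the main theorem and treats Gaussian jumps. Section~5 compares our hypotheses with earlier ones.

\section{The model}

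Let $U$ be a finite set and $E=U\times\R^d$. For $z=(i,x)$ put $|z|=|x|$. Let $b:E\to\R^d$ and $\sigma:E\to\R^{d\times d}$ be Lipschitz in $x$; $\sigma$ may be degenerate. The uncontrolled process started at $z$ is $X=(i,Y^z)$, where
$$dY^z_t=b(i,Y^z_t)\,dt+\sigma(i,Y^z_t)\,dW_t,\qquad Y^z_0=x.$$
We write $\E_z$ for its expectation, $\LL$ for its generator and $(\HH_t)$ for the augmented filtration of $W$. Stopping times take values in $[0,\infty]$, and a term with a factor $e^{-\beta t}$ is zero when $t=\infty$. It\^o's formula and Gronwall's lemma give
\begin{equation}\label{sde}
\E\sup_{s\leq t}|Y^{i,x}_s-Y^{i,x'}_s|^2\leq C_t|x-x'|^2,\qquad
\E_z\frac1{1+|X_t|^2}\leq\frac{C_t}{1+|z|^2}.
\end{equation}
Put $Rf(z)=\E_z\int_0^\infty e^{-\beta t}f(X_t)\,dt$. By the second estimate, for bounded Borel $f$,
\begin{equation}\label{infty}
\lim_{|z|\to\infty}f(z)=1\quad\Longrightarrow\quad\lim_{|z|\to\infty}\beta Rf(z)=1.
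\end{equation}
We denote by $\V$ the set of bounded upper semicontinuous (u.s.c.) functions on $E$, and by $\|\cdot\|$ the supremum norm.

Let $\mathcal P(E)$ be the set of probability measures on $E$, with the weak topology. The impulses are described by a function
$$\kappa:E\times\mathcal P(E)\to[0,\infty].$$
Here $\kappa(z,\nu)$ is the cost of jumping from $z$ to a state of law $\nu$. The set of laws available at $z$ is $M^*_z=\{\nu:\kappa(z,\nu)<\infty\}$, which may be empty. Doing nothing is always allowed and is not counted as an impulse. The following hypothesis is in force throughout.

\medskip\noindent\textbf{Hypothesis 1.} For every compact $D\subset E$ and every $a\geq0$, the set $\{(z,\nu):z\in D,\ \kappa(z,\nu)\leq a\}$ is compact.

\medskip
This is the $\mathbb K$-inf-compactness of \cite{FKZ}. It implies that $\kappa$ is lower semicontinuous.

\begin{exmp}\label{param}
Let $\Theta$ be a compact metric space, let $r:E\times\Theta\to\mathcal P(E)$ be continuous, and let $c\geq0$ be lower semicontinuous on $E\times E$. Put $\kappa(z,\nu)=\int c(z,z')\,\nu(dz')$ if $\nu\in r(z,\Theta)$, and $\kappa(z,\nu)=\infty$ otherwise. The set $\{(z,r(z,a)):z\in D,\ a\in\Theta\}$ is compact and $\kappa$ is lower semicontinuous on it, so Hypothesis~1 holds.
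\end{exmp}

We work on a product space carrying independent Brownian motions $W^n$ and uniform variables $\eta_n$, $n\geq1$. Let $\F_n=\sigma(W^k,\eta_k;\ k\leq n)$ and $\G_n=\F_{n-1}\vee\sigma(W^n)$, both completed. Fix a Borel map $\Psi:\mathcal P(E)\times[0,1]\to E$ such that $\Psi(\nu,\eta_1)$ has law $\nu$.

\begin{defn}
A \emph{strategy} from $z$ is a sequence $\alpha=(\theta_n,\nu_n)_{n\geq1}$ built as follows. Put $\tau_0=0$ and $Z_0=z$. On $\{\tau_{n-1}<\infty\}$, let $X^n$ be the uncontrolled process started at $Z_{n-1}$ and driven by $W^n$. The waiting time $\theta_n$ is a stopping time of the usual augmentation $(\HH^n_t)$ of $\F_{n-1}\vee\sigma(W^n_s,\ s\leq t)$, and $\tau_n=\tau_{n-1}+\theta_n$. On $\{\tau_n<\infty\}$ put $Z_n^-=X^n_{\theta_n}$. The law $\nu_n\in M^*_{Z_n^-}$ is $\HH^n_{\theta_n}$-measurable, and
$$\kappa_n=\kappa(Z_n^-,\nu_n),\qquad Z_n=\Psi(\nu_n,\eta_n).$$
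If $\tau_n=\infty$, all later times are infinite. We put $\tau=\lim\tau_n$, and $X^\alpha_t=X^n_{t-\tau_{n-1}}$ for $\tau_{n-1}\leq t<\tau_n$.
\end{defn}

Several impulses may occur at one instant. Given $\G_n$, the law of $Z_n$ is $\nu_n$. Given $\F_{n-1}$, the process $X^n$ is the uncontrolled process from $Z_{n-1}$, and $\theta_n$ is one of its stopping times. Indeed, $\theta_n$ is a.s.\ equal to a stopping time of the uncompleted right-continuous filtration, in which the first $n-1$ coordinates can be frozen.

\begin{defn}
The \emph{cost} of $\alpha$ is $\C(\alpha)=\E\sum_ne^{-\beta\tau_n}\kappa_n$. A strategy is \emph{admissible} if $\C(\alpha)<\infty$ and $\tau=\infty$ a.s. Let $\A(z)$ be the set of admissible strategies from $z$. For bounded Borel $f$, the \emph{value} is
$$\rho_f(z)=\sup_{\alpha\in\A(z)}K_f(\alpha),$$
and $\alpha\in\A(z)$ is \emph{optimal} if it attains this supremum.
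\end{defn}

We have $Rf\leq\rho_f\leq\beta^{-1}\sup f$, and in particular $\rho_0=0$. Note also that
\begin{equation}\label{sum}
\C(\alpha)<\infty\quad\Longrightarrow\quad\sum_n(\theta_n+\kappa_n)<\infty\ \text{ a.s.\ on }\{\tau<\infty\}.
\end{equation}

\section{Optimality criteria}

The methods of this section are standard. We give the proofs because the data are only semicontinuous.

\subsection{Maximal gains over one stage}

We use the Arsenin--Kunugui selection theorem \cite[Theorem 18.18]{Ke}: a Borel subset of a product of two Polish spaces with compact sections has a Borel projection and admits a Borel selection over it. For $v\in\V$ put
$$m^*v(z)=\sup_{\nu}\big(\nu(v)-\kappa(z,\nu)\big)\in[-\infty,\sup v].$$

\begin{lem}\label{mstar}
The function $m^*v$ is u.s.c., and there is a Borel kernel $r^*$ such that $r^*(z)$ attains the supremum whenever it is finite. If $v_k\downarrow v$ in $\V$, then $m^*v_k\downarrow m^*v$.
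\end{lem}

\begin{proof}
Let $z_k\to z$ and $v_k\downarrow v$, and suppose that $\nu_k(v_k)-\kappa(z_k,\nu_k)\geq a$ for some laws $\nu_k$ and some real $a$. The costs $\kappa(z_k,\nu_k)$ are bounded, so a subsequence of $(\nu_k)$ converges to some $\nu$. By semicontinuity, $\nu(v_j)-\kappa(z,\nu)\geq a$ for every $j$. Hence $\nu(v)-\kappa(z,\nu)\geq a$.

Taking $v_k=v$ gives the upper semicontinuity, and taking $z_k=z$ gives the last assertion. Taking both constant shows that the sets $\{\nu:\nu(v)-\kappa(z,\nu)\geq a\}$ are compact. So the maximizers form a nonempty compact set whenever $m^*v(z)$ is finite, and the selection theorem applies.
\end{proof}

Let $f\in\V$, and let $g:E\to[-\infty,\infty)$ be u.s.c.\ and bounded above. Put
$$H^{f,g}_t=\int_0^te^{-\beta s}f(X_s)\,ds+e^{-\beta t}g(X_t),\qquad S(f,g)(z)=\sup_\theta\E_zH^{f,g}_\theta,$$
where $t\in[0,\infty]$ and $\theta$ ranges over the stopping times.

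\begin{lem}\label{stop}
Let $u=S(f,g)$ and $T=\inf\{t\geq0:u(X_t)=g(X_t)\}$.
\begin{enumerate}
\item We have $u\in\V$, $u\geq g\vee Rf$, and $\E_zH^{f,u}_\theta\leq u(z)$ for every stopping time $\theta$.
\item We have $u(X_T)=g(X_T)$ a.s.\ on $\{T<\infty\}$, and $u(z)=\E_zH^{f,g}_T$.
\item If $f_k\downarrow f$ and $g_k\downarrow g$ within the same classes, then $S(f_k,g_k)\downarrow u$.
\end{enumerate}
\end{lem}

\begin{proof}
A randomized stopping time is a random probability $A$ on $[0,\infty]$ such that $A[0,t]$ is adapted. By the theorem of Baxter and Chacon \cite{BC}, these form a compact space on which $A\mapsto\E\int H_t\,A(dt)$ is continuous for every bounded measurable process $H$ with continuous paths on $[0,\infty]$. For $H$ measurable and bounded above we also have
$$\E\int H_t\,A(dt)=\int_0^1\E H_{\theta(s)}\,ds,\qquad\theta(s)=\inf\{t:A[0,t]\geq s\},$$
and each $\theta(s)$ is a stopping time.

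Choose bounded Lipschitz functions $f^k\downarrow f$ and $g^k\downarrow g$. The map $A\mapsto\E_z\int H^{f,g}_tA(dt)$ is then a decreasing limit of continuous maps. It is therefore u.s.c.\ and attains its maximum. By the last display, this maximum equals $u(z)$ and is attained at an ordinary stopping time $\theta^*$. On a compact space, the maxima of a decreasing sequence of u.s.c.\ functions converge to the maximum of the limit. This proves~3.

The function $u^k=S(f^k,g^k)$ is continuous by \eqref{sde}, so $u=\inf_ku^k$ is u.s.c. It is clearly bounded above and at least $g\vee Rf$. By the classical theory for continuous data \cite{EK,PS}, $H^{f^k,u^k}$ is a bounded continuous supermartingale. Put $Q=H^{f,u}$. Letting $k\to\infty$ in the optional sampling theorem gives $\E_z[Q_{\theta'}\mid\HH_\theta]\leq Q_\theta$ for $\theta\leq\theta'$. This proves~1.

Now $u(z)=\E_zH^{f,g}_{\theta^*}\leq\E_zQ_{\theta^*}\leq u(z)$. Thus $u(X_{\theta^*})=g(X_{\theta^*})$ on $\{\theta^*<\infty\}$, so that $T\leq\theta^*$. It also follows that $Q_{\theta\wedge\theta^*}=\E_z[Q_{\theta^*}\mid\HH_\theta]$ for every stopping time $\theta$. By the optional section theorem, $Q_{\cdot\wedge\theta^*}$ is indistinguishable from the continuous version of this Brownian martingale.

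On $\{T<\theta^*\}$, take times $t_j\geq T$ tending to $T$ with $u(X_{t_j})=g(X_{t_j})$. Then
$$g(X_T)\geq\limsup_jg(X_{t_j})=\lim_ju(X_{t_j})=u(X_T).$$
Hence $H^{f,g}_T=Q_T$ a.s., and $\E_zQ_T=u(z)$. This proves~2.
\end{proof}

\subsection{Markov strategies}

For $f,v\in\V$ put $B_fv=S(f,m^*v)\in\V$. The \emph{Bellman equation} is
\begin{equation}\label{bell}
v=B_fv,\qquad v\in\V.
\end{equation}
By Lemmas~\ref{mstar} and~\ref{stop},
\begin{equation}\label{mono}
f_k\downarrow f\text{ and }v_k\downarrow v\text{ in }\V\quad\Longrightarrow\quad B_{f_k}v_k\downarrow B_fv.
\end{equation}

\begin{defn}
Let $v$ solve \eqref{bell}. Its \emph{impulse set} is $I=\{v=m^*v\}$. A \emph{first-entrance strategy} for $v$ is given by
$$\theta_n=\inf\{t\geq0:X^n_t\in I\},\qquad\nu_n=r^*(Z_n^-),$$
where $r^*$ is any kernel as in Lemma~\ref{mstar}.
\end{defn}

By Lemma~\ref{stop}, $Z_n^-\in I$ a.s.\ on $\{\tau_n<\infty\}$. So $m^*v(Z_n^-)$ is finite and $\nu_n$ is available.

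\begin{pro}\label{crit}
Let $f\in\V$.
\begin{enumerate}
\item For every $v\in\V$, every strategy from $z$ and every $n$,
\begin{equation}\label{dp}
\E\Big[\int_0^{\tau_n}e^{-\beta t}f(X^\alpha_t)\,dt-\sum_{k\leq n}e^{-\beta\tau_k}\kappa_k+e^{-\beta\tau_n}v(Z_n)\Big]\leq B_f^nv(z).
\end{equation}
\item For every constant $L\geq\|f\|/\beta$, the sequence $B_f^nL$ decreases to a solution of \eqref{bell}.
\item Let $v$ solve \eqref{bell}, and let $\widehat\alpha$ be a first-entrance strategy for $v$ from $z$. Then $\C(\widehat\alpha)<\infty$. If $\widehat\alpha$ is admissible, then it is optimal and $v(z)=\rho_f(z)$.
\end{enumerate}
\end{pro}

\begin{proof}
1. Conditioning on $\G_n$ replaces $v(Z_n)-\kappa_n$ by $\nu_n(v)-\kappa_n$, which is at most $m^*v(Z_n^-)$. Conditioning next on $\F_{n-1}$ gives
$$\E\Big[\int_{\tau_{n-1}}^{\tau_n}e^{-\beta t}f(X^\alpha_t)\,dt+e^{-\beta\tau_n}\big(v(Z_n)-\kappa_n\big)\,\Big|\,\F_{n-1}\Big]\leq e^{-\beta\tau_{n-1}}B_fv(Z_{n-1}).$$
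Now \eqref{dp} follows by induction.

2. The operator $B_f$ is monotone, $B_fL\leq L$, and $B_f^nL\geq-\|f\|/\beta$. Apply \eqref{mono}.

3. For an admissible strategy, let $n\to\infty$ in \eqref{dp}. This gives $\rho_f\leq v$. For $\widehat\alpha$, both conditioning steps are equalities, by the choice of $r^*$ and Lemma~\ref{stop}. So \eqref{dp} is an equality with right side $v(z)$, and $\C(\widehat\alpha)\leq\|f\|/\beta+2\|v\|$. If $\tau=\infty$ a.s., the limit of this equality is $K_f(\widehat\alpha)=v(z)$.
\end{proof}

\section{An optimal strategy}

It remains to understand when impulses can accumulate at finite cost. This may happen inside a bounded set or by escape to infinity. We introduce one notion for each case.

\begin{defn}
A \emph{free set} is a nonempty compact set $F\subset E$ such that, for each $z\in F$, some law $\nu$ satisfies $\kappa(z,\nu)=0$ and $\nu(F)=1$.

A \emph{Lyapunov function} is a Borel function $\phi:E\to[0,\infty)$ that tends to infinity as $|z|\to\infty$ and satisfies
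\begin{equation}\label{lyap}
\E_z\big[e^{-\beta\theta}\phi(X_\theta)\big]\leq\phi(z),\qquad\nu(\phi)\leq\phi(z)+\kappa(z,\nu)
\end{equation}
for all $z$, all $\nu$ and all stopping times $\theta$.
\end{defn}

For $\phi$ of class $C^2$, the first inequality in \eqref{lyap} follows from $\LL\phi\leq\beta\phi$. For any compact $F$, Hypothesis~1 shows that
$$\Gamma_F=\{(z,\nu):z\in F,\ \kappa(z,\nu)=0,\ \nu(F)=1\}$$
is compact. A free set therefore carries a Borel kernel $q$ with $(z,q(z))\in\Gamma_F$ for all $z\in F$. We call $q$ a \emph{free kernel} on $F$.

\begin{lem}\label{bounded}
Let $D\subset E$ be compact. Suppose that for some strategy the event
$$\{\tau<\infty,\ \kappa_n\to0,\ Z_n\in D\text{ for all }n\geq1\}$$
has positive probability. Then $D$ contains a free set.
\end{lem}

\begin{proof}
Take a countable family of functions $\psi\in C^2_c(E)$ that is dense in $C_0(E)$. Include in it a function $\psi_0$ with $0\leq\psi_0\leq1$ and $\psi_0=1$ on $D$. For each $\psi$, the sequences $\1_{\{\tau_n<\infty\}}(\psi(Z_n)-\nu_n(\psi))$ and
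$$\1_{\{\tau_{n-1}<\infty\}}\Big(e^{-\beta\theta_n}\psi(Z_n^-)-\psi(Z_{n-1})+\int_0^{\theta_n}e^{-\beta t}(\beta\psi-\LL\psi)(X^n_t)\,dt\Big)$$
are bounded martingale differences for $(\F_n)$, the second by Dynkin's formula. Their Ces\`aro means tend to zero a.s. Fix a point of the given event at which this holds for every $\psi$ in the family. Since $\theta_n\to0$ there, the three averages
\begin{equation}\label{avg}
\frac1N\sum_{n=1}^N\psi(Z_n^-),\qquad\frac1N\sum_{n=1}^N\psi(Z_n),\qquad\frac1N\sum_{n=1}^N\nu_n(\psi)
\end{equation}
differ by $o(1)$. By density this holds for every $\psi\in C_0(E)$.

Put $\gamma_N=N^{-1}\sum_{n\leq N}\delta_{(Z_n^-,\nu_n)}$. Using $\psi_0$ and $\kappa_n\to0$, we see that the $\gamma_N$-mass of the compact set $\{z\in\operatorname{supp}\psi_0,\ \kappa\leq1\}$ tends to one. So a subsequence of $(\gamma_N)$ converges weakly to a probability $\gamma$. Each closed set $\{\kappa\leq\varepsilon\}$ with $\varepsilon>0$ has full $\gamma$-measure. Hence $\kappa=0$ $\gamma$-a.e.

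Let $\mu$ be the first marginal of $\gamma$, and let $F$ be the support of $\mu$. By \eqref{avg}, $F\subset D$ and $\mu=\int\nu\,\gamma(dz,d\nu)$. Thus $\nu(F)=1$ $\gamma$-a.e., and $\gamma(\Gamma_F)=1$. The projection of $\Gamma_F$ on $E$ is then a compact subset of $F$ of full $\mu$-measure. It must equal $F$, which means that $F$ is free.
\end{proof}

\begin{pro}\label{suff}
If there is a Lyapunov function and no free set, then every strategy of finite cost is admissible.
\end{pro}

\begin{proof}
Let $\C(\alpha)<\infty$. Conditioning on $\G_n$ and then on $\F_{n-1}$, and using \eqref{lyap}, we see that
$$e^{-\beta\tau_n}\phi(Z_n)-\sum_{k\leq n}e^{-\beta\tau_k}\kappa_k$$
is a supermartingale. It is bounded below by an integrable variable, so it converges a.s. On $\{\tau<\infty\}$ the sequence $\phi(Z_n)$ is therefore bounded, and so is $(Z_n)$. By \eqref{sum} and Lemma~\ref{bounded}, applied to the sets $\{|z|\leq j\}$, we get $\PP(\tau<\infty)=0$.
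\end{proof}

We now turn to the converse. We use Simons' inequality \cite{Si} in the following form.

\begin{quote}\emph{Let $(h_n)$ be a uniformly bounded sequence of real functions on a nonempty set. Suppose that $\sum\lambda_nh_n$ attains its supremum whenever $\lambda_n\geq0$ and $\sum\lambda_n=1$. Then}
$$\inf\big\{\sup h:h\in\operatorname{conv}(h_n)\big\}\leq\sup\,\limsup_nh_n.$$
\end{quote}

Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $n\geq1$ put $\chi_n(z)=\chi(|z|-n)$. These functions are smooth, and $\chi_n\downarrow0$.

\begin{pro}\label{escape}
Fix $z\in E$. Suppose that every smooth bounded profit $f\geq0$ has an optimal strategy from $z$. Then, for every strategy of finite cost from $z$, the sequence $(Z_n)$ is a.s.\ bounded on $\{\tau<\infty\}$.
\end{pro}

\begin{proof}
1. Fix $L>0$ and let $\A_L=\{\alpha\in\A(z):\C(\alpha)\leq L\}$. If $0\leq f\leq L\beta$, the admissible strategies outside $\A_L$ have negative gain, whereas $\rho_f(z)\geq0$. So $\rho_f(z)=\sup_{\A_L}K_f$, and optimal strategies belong to $\A_L$.

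On $\A_L$ put $h_n=K_{L\beta\chi_n}$, so that $|h_n|\leq L$. For weights as above, $\sum\lambda_nh_n=K_f$ with $f=L\beta\sum\lambda_n\chi_n$. This last sum is locally finite, so $f$ is smooth and $K_f$ attains its supremum on $\A_L$. By dominated convergence, $h_n(\alpha)\to-\C(\alpha)\leq0$. Moreover, every convex combination of $h_1,\dots,h_N$ is at least $h_N$. Simons' inequality therefore gives
\begin{equation}\label{zero}
\lim_{N\to\infty}\rho_{L\beta\chi_N}(z)=0.
\end{equation}

2. Let $\alpha$ be a strategy of finite cost from $z$. Put
$$\Omega_0=\{\tau<\infty,\ \sup_n|Z_n|=\infty\},\qquad n_a=\inf\{n\geq1:\tau_n<\infty,\ |Z_n|\geq a\}.$$
Follow $\alpha$ up to and including impulse number $n_a\wedge j$, and never intervene afterwards. This strategy is admissible and costs at most $\C(\alpha)$. Hence
$$\rho_{L\beta\chi_N}(z)\geq L\,\E\big[e^{-\beta\tau_{n_a}};\,n_a\leq j\big]\inf_{|z'|\geq a}\beta R\chi_N(z')-\C(\alpha).$$
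On $\Omega_0$ we have $n_a<\infty$ and $\tau_{n_a}\leq\tau$. Let $j\to\infty$, then $a\to\infty$ using \eqref{infty}, and then $N\to\infty$ using \eqref{zero}. We obtain $L\,\E[e^{-\beta\tau};\Omega_0]\leq\C(\alpha)$. Since $L$ is arbitrary, $\PP(\Omega_0)=0$.
\end{proof}

The next hypothesis is used only where it is mentioned. It holds trivially when $\kappa>0$ everywhere, even if $\inf\kappa=0$.

\medskip\noindent\textbf{Hypothesis 2.} Every law $\nu$ such that $\kappa(z,\nu)=0$ for some $z$ is atomless. If $d\geq2$, the support of every such law also has nonempty interior.

\begin{pro}\label{free}
Assume Hypothesis~2 and suppose that a free set exists. Then there are a smooth compactly supported profit $f\geq0$ and an initial state from which no admissible strategy is optimal.
\end{pro}

\begin{proof}
1. \emph{There is a minimal free set.} Consider a chain of free sets. Its intersection $F$ is nonempty and compact. Since $E$ is second countable, $F$ is also the intersection of a decreasing sequence $(F_j)$ taken from the chain. For $z\in F$, the sets $\{\nu:\kappa(z,\nu)=0,\ \nu(F_j)=1\}$ are nonempty, compact and decreasing. A common element satisfies $\nu(F)=1$, so $F$ is free. By Zorn's lemma there is a minimal free set. Call it $F$, and let $q$ be a free kernel on it.

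2. \emph{From any point of $F$, the Markov chain with kernel $q$ a.s.\ enters any given open set $O'$ that meets $F$.} Otherwise, apply Lemma~\ref{bounded} to the strategy $\theta_n=0$, $\nu_n=q(Z_{n-1})$, with $D=F\setminus O'$. It produces a free set strictly smaller than $F$.

3. \emph{Some $z_0\in F$ has arbitrarily small open neighbourhoods $O$ with $\partial O\subset F$.} By Hypothesis~2, $F$ is uncountable. If $d\geq2$, it has an interior point, which we take as $z_0$. If $d=1$, only countably many points of $F$ are isolated in $F$ from the left or from the right. Take for $z_0$ any other point of $F$, and for $O$ an interval around it with endpoints in $F$.

4. Choose a smooth compactly supported $f$ with $0\leq f\leq1$ and $\{f=1\}=\{z_0\}$. Fix $z\in F\setminus\{z_0\}$. We claim that $\rho_f(z)=1/\beta$.

Take a bounded $O$ as in step 3, and an open neighbourhood $O'$ of $z_0$ whose closure lies in $O$. Let $\theta_n=0$ if $Z_{n-1}\notin O'$, and let $\theta_n$ be the exit time of $X^n$ from $O$ otherwise. Let $\nu_n=q(Z_n^-)$. All the points $Z_n^-$ and $Z_n$ lie in $F$, so this is a strategy of zero cost.

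By step 2, every run of zero waiting times is finite. Since $b$ and $\sigma$ are bounded on $O$, there is $\delta>0$ such that, from any point of $O'$, the exit time from $O$ exceeds $\delta$ with probability at least $1/2$. The conditional Borel--Cantelli lemma gives $\tau=\infty$ a.s. As $X^\alpha_t\in O$ for all $t$, we get $\rho_f(z)\geq\beta^{-1}\inf_Of$. Shrinking $O$ proves the claim.

5. An optimal $\alpha\in\A(z)$ would have zero cost and would satisfy, a.s., $X^\alpha_t=z_0$ for almost every $t$. By right continuity, $X^\alpha_0=z_0$. But $X^\alpha_0$ is one of the $Z_n$ with $\tau_n=0$. We have $Z_0\neq z_0$. For $n\geq1$ we have $\PP(\tau_n<\infty,\ Z_n=z_0)=0$, because $\kappa_n=0$ forces $\nu_n$ to be atomless. This is a contradiction.
\end{proof}

\begin{thm}\label{main}
Under Hypothesis~1, the following statements are equivalent.
\begin{itemize}
\item[(a)] There is a Lyapunov function and there is no free set.
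\item[(b)] Every strategy of finite cost, from every initial state, is admissible.
\item[(c)] For every $f\in\V$, the value $\rho_f$ is the unique solution of \eqref{bell}.
\item[(d)] For every $f\in\V$, the value $\rho_f$ solves \eqref{bell}, and every first-entrance strategy for $\rho_f$ is admissible and optimal from every initial state.
\end{itemize}
They imply the following statement.
\begin{itemize}
\item[(e)] For every smooth bounded profit $f\geq0$ and every initial state, some admissible strategy is optimal.
\end{itemize}
If Hypothesis~2 also holds, or if there is no free set, all five statements are equivalent.
\end{thm}

\begin{proof}
Proposition~\ref{suff} shows that (a) implies (b). Under (b), Proposition~\ref{crit} shows that \eqref{bell} has a solution, that every solution equals $\rho_f$, and that its first-entrance strategies are admissible and optimal. So (b) implies (c) and (d). Clearly (d) implies (e).

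\smallskip
\emph{(c) implies (b).} For $L>0$, the sequence $B_0^nL$ decreases to a solution of \eqref{bell} with $f=0$. By (c), the limit is $\rho_0=0$. If $\C(\alpha)<\infty$, then \eqref{dp} with $f=0$ and $v=L$ gives $L\,\E e^{-\beta\tau}\leq\C(\alpha)$. Since $L$ is arbitrary, $\tau=\infty$ a.s.

\smallskip
\emph{(b) implies (a).} Iterating a free kernel at time zero would give a strategy of zero cost with $\tau=0$. So there is no free set.

To construct $\phi$ we use (c), which follows from (b). Fix $L>0$. The functions $\rho_{L\chi_n}$ belong to $\V$, are nonnegative, and decrease with $n$. By \eqref{mono}, their limit solves \eqref{bell} with $f=0$, so it is zero. By Dini's theorem for u.s.c.\ functions, the convergence is uniform on compact sets. For each $k\geq1$ we can therefore choose $n_k$ such that
$$u_k:=\rho_{2^k\beta\chi_{n_k}}\leq1\quad\text{on }\{|z|\leq k\}.$$
The function $\phi=\sum_{k\geq1}2^{-k}u_k$ is then finite and Borel. Each of its terms is at least $\beta R\chi_{n_k}$, which tends to one at infinity by \eqref{infty}. So $\phi$ tends to infinity. Since $u_k$ solves \eqref{bell} with a nonnegative profit, part 1 of Lemma~\ref{stop} gives
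$$\E_z\big[e^{-\beta\theta}u_k(X_\theta)\big]\leq u_k(z),\qquad\nu(u_k)\leq u_k(z)+\kappa(z,\nu).$$
Summing with the weights $2^{-k}$ gives \eqref{lyap}.

\smallskip
\emph{If there is no free set, (e) implies (b).} Let $\C(\alpha)<\infty$. By Proposition~\ref{escape} and \eqref{sum}, a.s.\ on $\{\tau<\infty\}$ the sequence $(Z_n)$ is bounded and $\kappa_n\to0$. By Lemma~\ref{bounded}, $\PP(\tau<\infty)=0$.

\smallskip
\emph{(d) implies (b).} By the previous step it suffices to exclude a free set $F$. Take $f=0$, so that $\rho_f=0$. Then $F\subset I$, and $r^*$ may be chosen equal to a free kernel on $F$. From a point of $F$ the resulting first-entrance strategy has $\tau=0$, contrary to (d).

\smallskip
Finally, under Hypothesis~2, statement (e) excludes free sets by Proposition~\ref{free}, and hence implies (b).
\end{proof}

\begin{cor}\label{cont}
Assume (a). Suppose that $f\in C_b(E)$ and that $m^*$ maps $C_b(E)$ into itself, as in Example~\ref{param} with $c$ bounded and continuous. Then $\rho_f$ is continuous, its impulse set is closed, and $B_f^nv\to\rho_f$ locally uniformly for every $v\in\V$.
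\end{cor}

\begin{proof}
For $g\in C_b(E)$, the function $S(f,g)$ is u.s.c., and by \eqref{sde} it is a supremum of continuous functions. So it is continuous. Let $L\geq\|v\|\vee(\|f\|/\beta)$. The functions $B_f^n(-L)$ are continuous, increase with $n$, and are at most $\rho_f$. By \eqref{dp} their limit is at least $\rho_f$. Thus $\rho_f$ is lower semicontinuous, hence continuous, and $I$ is closed. Since $B_f^n(-L)\leq B_f^nv\leq B_f^nL$, Dini's theorem gives the last assertion.
\end{proof}

\begin{rem}
Under (a), the conclusions of (c) and (d) also hold for every bounded Borel $f$ such that $Rf$ is continuous. Indeed, $S(f,g)=Rf+S(0,g-Rf)$ by the strong Markov property. So Lemma~\ref{stop}, with $f$ fixed, and Proposition~\ref{crit} remain valid. If the resolvent is strong Feller, this covers all bounded Borel profits.
\end{rem}

We now make the criterion explicit for the jumps used in \cite{Am}. Let $U=\{0,1\}$ and $d=1$, and suppose that $b$ and $\sigma$ are bounded. In Example~\ref{param} take
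\begin{equation}\label{gauss}
M^*_{(i,x)}=\{\delta_{1-i}\otimes\mathcal N(x+m,1):\underline m\leq m\leq\overline m\},
\end{equation}
with $c\geq0$ bounded and continuous. Hypotheses~1 and~2 hold.

If $\overline m>0$, we assume that there are a nonincreasing function $k_+:[0,\infty)\to[0,\infty)$ and a constant $\Lambda$ such that
$$k_+(x)\leq\kappa((i,x),\nu)\leq\Lambda k_+(x)$$
for all large $x$, both $i$, and all available $\nu$. If $\underline m<0$, we make the same assumption near $-\infty$, with a function $k_-(|x|)$.

\begin{pro}\label{test}
In this setting, statements (a)--(e) hold if and only if the following three conditions are satisfied:
\begin{enumerate}
\item the function $(i,x,y)\mapsto c(i,x,1-i,y)$ is not identically zero;
\item if $\overline m>0$, then $\int_0^\infty k_+=\infty$;
\item if $\underline m<0$, then $\int_0^\infty k_-=\infty$.
\end{enumerate}
\end{pro}

\begin{proof}
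We test statement (b). If condition 1 fails, infinitely many impulses at time zero cost nothing. If condition 2 fails, take $\theta_n=0$ and $m=\overline m$ for all $n$. The positions form a Gaussian random walk with positive drift. Its expected number of visits to $[j,j+1]$ is bounded in $j$, and its expected number of visits to any half-line $(-\infty,x]$ is finite. Since $\sum_jk_+(j)<\infty$, this strategy has finite cost, although $\tau=0$. Condition 3 is symmetric.

Conversely, assume the three conditions and let $\C(\alpha)<\infty$. Write $Y_n$ and $Y_n^-$ for the real components of $Z_n$ and $Z_n^-$. Then
$$Y_n^-=Y_{n-1}+\Delta_n,\qquad Y_n=Y_n^-+m_n+G_n,$$
where $\Delta_n$ is the displacement of the diffusion, $m_n\in[\underline m,\overline m]$, and $G_n$ is standard normal and independent of $\G_n$. On $\{\tau_n=\infty\}$ we define $G_n$ from $\eta_n$, so that $(G_n)$ is an i.i.d.\ sequence. All the following assertions hold a.s.\ on $\{\tau<\infty\}$.

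\smallskip
(i) \emph{The series $\sum\Delta_n$ converges.} Its drift part converges absolutely. For each $t$, the stochastic integrals $\int_0^{\theta_n\wedge(t-\tau_{n-1})^+}\sigma(X^n_s)\,dW^n_s$ are martingale differences whose variances have sum at most $t\|\sigma\|^2$. This gives convergence on $\{\tau\leq t\}$.

\smallskip
(ii) \emph{We have $|Y_n|\to\infty$.} By condition 1, there is a technology $i$ for which the cost is bounded away from zero on a neighbourhood of some nondegenerate compact interval $J$. Since $\kappa_n\to0$ and $\Delta_n\to0$, the sequence $(Z_n)$ visits $\{i\}\times J$ finitely often. By L\'evy's conditional Borel--Cantelli lemma, $\sum_n\nu_n(\{i\}\times J)<\infty$. Hence $|Y_n^-|\to\infty$, and so $|Y_{n-1}|\to\infty$, along the indices for which $Z_n$ has technology $i$.

Technologies alternate, so $|Y_n|\to\infty$ along the indices with technology $1-i$. In particular $\{1-i\}\times J$ is visited finitely often, and the same argument covers the remaining indices.

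\smallskip
(iii) \emph{We have $Y_n\to+\infty$ or $Y_n\to-\infty$.} Let $G$ be standard normal with density $\varphi$. For $a\geq1$,
$$\PP(a+G<0)\leq\varphi(a)\leq\PP(|a+G|\leq1).$$
For $a$ in a bounded set, the last probability is bounded below. By symmetry, and since $m_n$ is bounded, there is a constant $C$ such that
$$\PP(Y_nY_n^-<0\mid\G_n)\leq C\,\PP(|Y_n|\leq1\mid\G_n).$$
By (ii) and L\'evy's lemma, only finitely many impulses change the sign. As $\Delta_n\to0$, the claim follows.

\smallskip
(iv) By symmetry it remains to exclude $Y_n\to+\infty$. If $\overline m\leq0$, then $Y_n\leq Y_0+\sum_{k\leq n}(\Delta_k+G_k)$, and the lower limit of the right side is $-\infty$. If $\overline m>0$ and $Y_n\to+\infty$, then for large $n$
$$\int_{Y_n^-}^{Y_{n+1}^-}k_+(y)\,dy\leq k_+(Y_n^-)\,(Y_{n+1}^--Y_n^-)^+\leq\kappa_n(\overline m+|G_n|+1).$$
The series $\sum\kappa_n$ converges by \eqref{sum}. The nonnegative series $\sum\kappa_n|G_n|$ converges because the series of its $\G_n$-conditional means does. Summing over $n$ gives $\int_0^\infty k_+<\infty$, contrary to condition 2. Hence $\PP(\tau<\infty)=0$.
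\end{proof}

\begin{exmp}\label{counter}
The last example of \cite{Am} has the jumps \eqref{gauss}, coefficients depending only on $i$, and the profit $f(i,x)=\arctan x+\pi/2$. Its cost is the case $p=0$ of
$$c(i,x,1-i,y)=(1+|x|)^{-p}\,\frac{(y-x)^2}{1+(y-x)^2},\qquad p\geq0.$$
Unless $\underline m=\overline m=0$, Proposition~\ref{test} shows that (a)--(e) hold exactly when $p\leq1$. For $0<p\leq1$ they hold although the infimum of the costs is zero. For $p>1$ they fail although every impulse has positive cost.

Now keep this profit, and take $c=0$ and $\overline m>0$. Intervene at times $h,2h,\dots$ with $m=\overline m$. As $h\to0$, the position at each time $t>0$ tends to $+\infty$ in probability. So the value is $\pi/\beta$, and it is not attained because $f<\pi$.

These periodic strategies are admissible in the sense of \cite{Am}. Only Hypotheses 2(ii) and 3 of that paper involve $c$, and both hold here, the latter because the value is constant. Thus the main theorem of \cite{Am} requires a further assumption on the cost.
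\end{exmp}

\section{Comparison of hypotheses}

\emph{Compactness.} Hypothesis~1 of \cite{Am} asks for a compact set of laws at each state. Its Hypothesis~3 is a joint compactness condition that involves the unknown value function. Our Hypothesis~1 replaces both by a condition on the data. It is not a formal consequence of them, but it holds for all the families of jump laws given as examples in \cite{Am}.

\emph{Continuity.} Hypothesis~2 of \cite{Am} requires bounded continuous $f$ and $c$, strong Feller kernels, and continuous dependence of the law of the first stage on the initial state. We need only a bounded u.s.c.\ profit. The cost may be unbounded and discontinuous, the kernels need not be strong Feller, and the dimension is arbitrary. For continuous data, Corollary~\ref{cont} gives the closedness of the impulse set.

\emph{Strategies.} In \cite{Am} the competing strategies are stationary, and two equal impulse times end the control for ever. Here the first-entrance strategy is optimal among all admissible history-dependent strategies. We allow repeated impulses at one instant, since a random jump may land in the impulse set.

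\emph{Minimal cost.} The assumption $\inf\kappa>0$, used in \cite{Ro,LM,DHH}, gives (b) at once. Proposition~\ref{test} shows that it is far from necessary. The uniqueness statement of \cite[Proposition~2]{PPTZ} rests on the same assumption. In our model, (a) is the exact condition for uniqueness.

\emph{Free loops.} In pure switching, the available laws at $(i,x)$ are $\delta_{(j,x)}$ for $j\neq i$, with lower semicontinuous costs $c_{ij}(x)\geq0$. For small $\varepsilon>0$, the function $(1+|x|^2)^\varepsilon$ is a Lyapunov function. A free set exists exactly when some cycle of switches has zero cost at some $x$. So (a) reduces to the no free loop condition of \cite{HM}.

\emph{Verification.} Theorem~2.6 of \cite{Ch} assumes a strict triangle inequality, semicontinuity of the candidate value, and admissibility of the candidate strategy. We use no triangle inequality, and we obtain upper semicontinuity of the value and admissibility as conclusions. On the other hand, \cite{Ch} allows discontinuous Markov processes, unbounded profits and signed costs, which we do not treat.

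\emph{Atoms.} Hypothesis~2 cannot simply be deleted from the implication from (e) to (a). If the only law available at each $z$ is $\delta_z$, at zero cost, then every singleton is free and every admissible strategy is optimal. More generally, if arbitrarily small jumps from $z$ have arbitrarily small cost, Hypothesis~1 forces $\kappa(z,\delta_z)=0$. Theorem~\ref{main} does not decide (e) in that case.

\section{Conclusion}

Under Hypothesis~1, a Lyapunov function and the absence of free sets are together necessary and sufficient for all first-entrance strategies to be admissible and optimal, for all bounded u.s.c.\ profits. Under Hypothesis~2, the same condition characterizes the existence of any optimal strategy for all smooth bounded profits. We leave open the characterization of (e) when free sets exist and Hypothesis~2 fails, as well as the extension to unbounded profits.

\end{document}
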